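\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\algorithmicrequire}{\textbf{Input}:}
\renewcommand{\algorithmicensure}{\textbf{Output}:}

\begin{document}
\title{skew-sparse matrix multiplication via ordinary polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a product of two skew polynomials, the first of degree less than $d$, can be recovered from $O(d^{\omega-2+\eps})$ products of ordinary polynomials whose supports lie in those of the two factors. The reduction is valid for any algebra over a field and any automorphism, and the exponent $\omega-2$ is optimal. As a consequence, for a prime $p$, two $(p-1)\times(p-1)$ rational matrices whose skew supports have a sumset of size $T$ can be multiplied deterministically with $O(p^{2+\eps}+Tp^{\omega-1+\eps})$ arithmetic operations. The algorithm of Huang, Ye and Gao uses $\Ot(T^{\omega-2}p^2)$. We also obtain the complexity conjectured by Caruso and Le Borgne, up to a factor $d^\eps$, for every cyclic extension in which multiplication and the powers of the automorphism have quasi-linear cost. For supports with bounded doubling, we reduce the cost of the matrix product to $\Ot(p^2+pT^{\omega-1+\eps})$.
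\end{abstract}

\maketitle

\section{introduction}
Matrix multiplication and skew polynomial multiplication are closely tied. If $L/K$ is a cyclic extension of degree $n$ whose Galois group is generated by $\sigma$, then $K^{n\times n}$ is isomorphic to $L[x;\sigma]/(x^n-1)$. An algorithm for either problem therefore gives one for the other. The natural yardstick for both is the exponent $\omega$ of matrix multiplication. Its study began with Strassen \cite{Str69}, and the bound $\omega\le 9/4$ in characteristic zero was obtained recently \cite{OAI26}. We use this value only for numerical illustration.

Huang, Ye and Gao \cite{HYG} used this isomorphism, for the $p$-th cyclotomic field, to define \emph{skew-sparse} matrices. These are the $(p-1)\times(p-1)$ rational matrices whose skew polynomials have few terms. If the supports of the two factors have a sumset of size $T$, their deterministic algorithm costs $\Ot(T^{\omega-2}p^2)$. It builds on the work of Giesbrecht, Huang and Schost \cite{GHS20}, which also contains a Monte Carlo algorithm of cost $\Ot(Tn^\omega)$ for sparse skew polynomials of arbitrary degree. The product is described by at most $Tp$ rational numbers, so these bounds fall short of the quasi-linear cost known for ordinary polynomials, even if $\omega=2$.

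There is a similar gap for dense skew polynomials of degree $d<n$. Puchinger and Wachter-Zeh \cite{PW18} multiply them with $O(d^{(\omega+1)/2})$ operations in $L$. Caruso and Le Borgne \cite{CL17} use $\Ot(d^{\omega-2}n^2)$ operations in $K$, and they conjectured that $\Ot(d^{\omega-1}n)$ is possible. Chen and Ye \cite{CY24} proved a matching lower bound and settled special cases, including split algebras and Kummer extensions. Ye, Cao and Qiu \cite{YCQ26} settled the case of finite fields, using the equivariant multiplication of Couveignes and Ezome \cite{CE23}. These upper bounds depend on the arithmetic of $L$ and do not cover cyclotomic fields over $\Q$.

In this paper we treat both gaps by one reduction, which makes no use of the arithmetic of $L$. We prove that a skew product $fg$ with $\deg f<d$ can be recovered from $O(d^{\omega-2+\eps})$ \emph{ordinary} polynomial products, without enlarging the supports of the factors (Theorem~\ref{thm:main}). The exponent $\omega-2$ cannot be lowered (Proposition~\ref{prop:lower}). Our complexity results are as follows.
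\begin{enumerate}[(i)]
\item Over any $K$-algebra $L$ with an automorphism $\sigma$, the product $fg$ costs $\Ot(Td^{\omega-2+\eps})$ operations in $L$ (Theorem~\ref{thm:skew}). Here the supports are known, $T$ is the size of their sumset, and applying a power of $\sigma$ counts as one operation. For dense polynomials this gives the exponent $\omega-1$, which is optimal in this model.
\item The bound conjectured in \cite{CL17} holds, up to a factor $d^\eps$, whenever multiplication in $L$ and each power of $\sigma$ cost $\Ot(n)$ operations in $K$ (Corollary~\ref{cor:CL}).
\item If $T$ is at most $\kappa\ge2$ times the size of each support, then $\Ot(\kappa^CT^{\omega-1+\eps})$ operations in $L$ suffice, where $C$ depends only on $K$ and $\eps$ (Theorem~\ref{thm:doubling}). The degree enters only through logarithmic factors.
\item Skew-sparse matrices can be multiplied deterministically with $O(p^{2+\eps}+Tp^{\omega-1+\eps})$ operations in $\Q$ (Theorem~\ref{thm:matrix}). With $\omega\le9/4$ this is almost quadratic for all $T\le p^{3/4}$. Under the hypothesis of (iii) with bounded $\kappa$, the range extends to $T\le p^{4/5}$.
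\end{enumerate}

Several ingredients of the proof are classical. Progression-free sets are used to isolate independent products as in Coppersmith and Winograd \cite{CW90}, and Strassen \cite{Str87} showed that a $k\times k$ matrix product degenerates to $\Omega(k^2)$ independent scalar products. Recursion on batches of products goes back to Sch\"onhage \cite{Sch81}. The passage from a graded ring to matrices over a subring underlies the duality of Cohen and Montgomery \cite{CM84}. The new point is that the independent products extracted from a matrix product can all be made to carry the twist by $\sigma$, using only constants from $K$.

\section{preliminaries}
We fix a field $K$, write $\omega$ for the exponent of matrix multiplication over $K$, and let $\eps>0$ be arbitrary. Implied constants depend only on $K$ and $\eps$. The notation $\Ot$ hides powers of the logarithms of degrees and dimensions.

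\subsection{skew polynomials}
Let $L$ be an associative unital $K$-algebra and let $\sigma$ be a $K$-algebra automorphism of $L$. The ring $L[x;\sigma]$ is defined by the rule $xy=\sigma(y)x$ for $y\in L$. For $f=\sum_{a\in I}f_ax^a$ and $g=\sum_{b\in J}g_bx^b$ we have
\begin{equation}\label{eq:product}
fg=\sum_{s\in I+J}c_sx^s,\qquad c_s=\sum_{a+b=s}f_a\,\sigma^a(g_b).
\end{equation}
We write $L[z]$ for the ordinary polynomial ring, in which $z$ is central.

An \emph{$L$-operation} is an addition or a multiplication in $L$, a multiplication by a constant from $K$, or an application of $\sigma^i$ for some $i\in\Z$. In Sections~\ref{sec:untwist}--\ref{sec:doubling} we count the operations of straight-line programs that may depend on the nonempty sets $I$ and $J$. In Section~\ref{sec:matrix} we also account for the construction of these programs over $\Q$.

\subsection{bilinear algorithms}
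A bilinear algorithm of length $\rho$ for $k\times k$ matrices is an identity
\begin{equation}\label{eq:bilinear}
MM'=\sum_{t=1}^{\rho}\phi_t(M)\,\psi_t(M')\,\Theta_t,
\end{equation}
where $\phi_t,\psi_t$ are linear forms over $K$ and $\Theta_t\in K^{k\times k}$. It remains valid for matrices over any $K$-algebra. The least length, called the rank, lies between $k^\omega$ and $k^{\omega+o(1)}$. The product of a $k_1\times k_2$ matrix and a $k_2\times k_3$ matrix has rank at least $(k_1k_2k_3)^{\omega/3}$, and $\omega$ is unchanged by field extension. See \cite[Chapter~15]{BCS97} for these facts.

\subsection{additive combinatorics}
A set $\mathcal B\subseteq\Z$ is \emph{progression-free} if $i+j=2h$ with $i,j,h\in\mathcal B$ implies $i=j=h$. We write $hE$ for the $h$-fold sumset of a set $E\subseteq\Z$.

\begin{lemma}[\cite{Beh46}]\label{lem:behrend}
The set $\{0,\dots,k-1\}$ contains a progression-free subset of size $k^{1-o(1)}$.
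\end{lemma}

\begin{lemma}[Pl\"unnecke--Ruzsa, see \cite{Pet12}]\label{lem:PR}
If $E,F\subseteq\Z$ are finite and nonempty and $|E+F|\le\kappa|E|$, then $|hF-h'F|\le\kappa^{h+h'}|E|$ for all integers $h,h'\ge0$.
\end{lemma}

\subsection{ordinary sparse polynomials}\label{subsec:ordinary}
When working with degrees at most $D$, we will need an element of $K^\times$ whose order exceeds a given constant multiple of $D$. An infinite field contains one. If $K$ is finite, we replace it by an extension $K'$ of degree $O(\log D)$ and replace $L$ by $L\otimes_KK'$. This multiplies the number of $L$-operations by a power of $\log D$. Thus we may assume that such an element is available in all bounds stated with $\Ot$.

\begin{lemma}\label{lem:ordinary}
Two polynomials in $L[z]$ supported in $I$ and $J$ can be multiplied with $\Ot(T)$ $L$-operations, where $T=|I+J|$. If $K$ is infinite, only $T$ of these operations are multiplications in $L$.
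\end{lemma}
\begin{proof}
Choose $\theta\in K^\times$ such that the powers $\theta^s$, $s\in I+J$, are distinct. Evaluate both factors at $1,\theta,\dots,\theta^{T-1}$ and multiply the values. The evaluations are products with transposed Vandermonde matrices of size at most $T$. The coefficients of the product are the solution of a nonsingular transposed Vandermonde system of size $T$. Both tasks have $K$-linear programs of length $\Ot(T)$ \cite{KL88,BLS03}, and these can be run in the $K$-vector space $L$.
\end{proof}

\section{untwisting of skew polynomials}\label{sec:untwist}
\subsection{relation between skew and ordinary products}
We may apply $\sigma$ to the first factor of a product, to the second factor, or to the product itself. Representing these three operations by $u$, $v$ and $uv$ leads to the following notion.

\begin{defn}
An \emph{untwisting} of order $d$ and length $R$ consists of univariate Laurent polynomials $\alpha_{r,a},\beta_{r,b},\gamma_{r,s}$ over $K$, for $1\le r\le R$, $0\le a<d$ and $b,s\in\Z$, such that
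\begin{equation}\label{eq:untwist}
\sum_{r=1}^R\alpha_{r,a}(u)\,\beta_{r,b}(v)\,\gamma_{r,a+b}(uv)=v^a\qquad(0\le a<d,\ b\in\Z).
\end{equation}
\end{defn}

\begin{lemma}\label{lem:relation}
Given an untwisting of order $d$ and $f,g\in L[x;\sigma]$ with $\deg f<d$, put
\begin{equation}\label{eq:FG}
F_r=\sum_a\alpha_{r,a}(\sigma)(f_a)\,z^a,\qquad G_r=\sum_b\beta_{r,b}(\sigma)(g_b)\,z^b.
\end{equation}
Let $H_{r,s}$ be the coefficient of $z^s$ in $F_rG_r\in L[z]$. Then the coefficient of $x^s$ in $fg$ is
\begin{equation}\label{eq:recover}
c_s=\sum_{r=1}^R\gamma_{r,s}(\sigma)(H_{r,s}).
\end{equation}
Moreover, $\supp F_r\subseteq\supp f$ and $\supp G_r\subseteq\supp g$.
\end{lemma}
\begin{proof}
Fix $a$ and $b$, and consider the $K$-linear map $K[u^{\pm1},v^{\pm1}]\to L$ that sends $u^iv^j$ to $\sigma^i(f_a)\sigma^j(g_b)$. Since $\sigma$ is multiplicative, it sends $\alpha(u)\beta(v)\gamma(uv)$ to
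\[
\gamma(\sigma)\bigl(\alpha(\sigma)(f_a)\cdot\beta(\sigma)(g_b)\bigr).
\]
It sends $v^a$ to $f_a\sigma^a(g_b)$. Apply it to \eqref{eq:untwist} and sum over $a+b=s$ to obtain \eqref{eq:recover}. The inclusions of supports are immediate from \eqref{eq:FG}.
\end{proof}

\subsection{untwisting one digit}
The next lemma turns one matrix product of size $6k$ into $k^{2-o(1)}$ independent products, each multiplied by $v^a$. We write $\delta_{ijh}$ for the number that is $1$ if $i=j=h$ and $0$ otherwise.

\begin{lemma}\label{lem:digit}
For each $k\ge2$ there are integers $m\ge k^{2-o(1)}$ and $\rho\le k^{\omega+o(1)}$, and $\rho\times m$ matrices $P_a,Q_b,S_c$ of univariate Laurent polynomials over $K$, indexed by $0\le a,b<k$ and $0\le c<2k$, such that
\begin{equation}\label{eq:digit}
\sum_{t=1}^{\rho}P_a(u)_{ti}\;Q_b(v)_{tj}\;S_{a+b}(uv)_{th}=v^a\,\delta_{ijh}
\end{equation}
for all $a,b$ and all column indices $i,j,h$.
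\end{lemma}
\begin{proof}
Suppose first that $K^\times$ contains an element $q$ of order at least $2k$. The Vandermonde matrix $(q^{ey})_{0\le e,y<2k}$ is then invertible, so there are $\mu_{e,y}\in K$ with
\begin{equation}\label{eq:weights}
\sum_{y=0}^{2k-1}\mu_{e,y}\,q^{e'y}=\delta_{ee'}\qquad(0\le e,e'<2k).
\end{equation}
Let $\mathcal B\subseteq\{0,\dots,k-1\}$ be given by Lemma~\ref{lem:behrend}. We index the columns by $\mathcal B\times\mathcal B$, so that $m=|\mathcal B|^2$.

Let $\mathbf e_{y,y'}$, $0\le y,y'<6k$, be the matrix units of size $6k$. For $i=(i_1,i_2)$, $j=(j_1,j_2)$ and $h=(h_1,h_2)$ in $\mathcal B\times\mathcal B$, define two matrices and a linear form by
\begin{align*}
A_{a,i}&=\sum_{y=0}^{2k-1}q^{i_2(y-a-i_1)}\,u^y\;\mathbf e_{y,\,y+a+i_1},\\
B_{b,j}&=\sum_{y=0}^{4k-1}q^{j_2y}\,v^{y-j_1}\;\mathbf e_{y,\,y+b+j_1},\\
\Gamma_{c,h}(M)&=\sum_{y=0}^{2k-1}\mu_{2h_2,\,y}\,(uv)^{-y}\,M_{y,\,y+c+2h_1}.
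\end{align*}
All indices are less than $6k$, and the nonzero columns of $A_{a,i}$ have indices less than $4k$. Hence
\[
A_{a,i}B_{b,j}=q^{(j_2-i_2)(a+i_1)}\,v^{a+i_1-j_1}\sum_{y=0}^{2k-1}q^{(i_2+j_2)y}\,(uv)^y\;\mathbf e_{y,\,y+a+b+i_1+j_1}.
\]
The form $\Gamma_{a+b,h}$ reads a single diagonal, so it vanishes on this product unless $i_1+j_1=2h_1$. In that case, \eqref{eq:weights} shows that it still vanishes unless $i_2+j_2=2h_2$. As $\mathcal B$ is progression-free, the two conditions together say that $i=j=h$. The factor in front of the sum is then $v^a$, and we obtain
\[
\Gamma_{a+b,h}(A_{a,i}B_{b,j})=v^a\,\delta_{ijh}.
\]
Now take a shortest identity \eqref{eq:bilinear} for matrices of size $6k$ and set
\[
P_a(u)_{ti}=\phi_t(A_{a,i}),\qquad Q_b(v)_{tj}=\psi_t(B_{b,j}),\qquad S_c(uv)_{th}=\Gamma_{c,h}(\Theta_t).
\]
These are Laurent polynomials in $u$, $v$ and $uv$ respectively, and they satisfy \eqref{eq:digit}.

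If there is no such $q$, then $K$ is finite. Carry out the construction over an extension $K'$ with more than $2k$ elements and of degree $O(\log k)$, using the same identity \eqref{eq:bilinear}. Let $(\xi_\nu)$ be a $K$-basis of $K'$, and write $P_a=\sum_\nu\xi_\nu P_a^\nu$ and $Q_b=\sum_\nu\xi_\nu Q_b^\nu$ with $P_a^\nu,Q_b^\nu$ defined over $K$. Let $\pi\colon K'\to K$ be $K$-linear with $\pi(1)=1$. Applying $\pi$ to the coefficients of \eqref{eq:digit} gives
\[
\sum_{t,\nu,\nu'}P_a^\nu(u)_{ti}\;Q_b^{\nu'}(v)_{tj}\;\pi\bigl(\xi_\nu\xi_{\nu'}S_{a+b}(uv)_{th}\bigr)=v^a\,\delta_{ijh}.
\]
This is an identity of the required form over $K$, with $O(\log^2k)$ times as many rows.
\end{proof}

\subsection{untwisting all digits}
We call an untwisting of length $R$ \emph{fast} if, for all $a,b,s$, each of the maps
\[
y\mapsto\bigl(\alpha_{r,a}(\sigma)(y)\bigr)_{r},\qquad
y\mapsto\bigl(\beta_{r,b}(\sigma)(y)\bigr)_{r},\qquad
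(y_r)_r\mapsto\sum_r\gamma_{r,s}(\sigma)(y_r)
\]
can be computed with $O(R)$ $L$-operations, none of them a multiplication in $L$.

\begin{theorem}\label{thm:main}
For every field $K$, every $\eps>0$ and every $d\ge1$, there is a fast untwisting of order $d$ and length $R=O(d^{\omega-2+\eps})$.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:digit}, put $\lambda=\max(2,\lceil\rho/m\rceil)$ and add zero rows so that the matrices have $m\lambda$ rows. Since $\lambda\le k^{\omega-2+o(1)}$, we can fix an even $k$, depending only on $K$ and $\eps$, such that
\[
4\lambda\le k^{\omega-2+\eps}.
\]
Let $\ell\ge1$ be minimal with $k^\ell\ge d$.

\emph{Step 1: composition.} For $0\le j<\ell$, let $P^{(j)}_a(u)$ be the block diagonal matrix with $\lambda^j$ blocks equal to $P_a(u^{k^j})$. It has size $m\lambda^{j+1}\times m\lambda^j$. Define $Q_b^{(j)}$ and $S_c^{(j)}$ in the same way. For three vectors of equal length over $K[u^{\pm1},v^{\pm1}]$, write $\langle\mathbf y,\mathbf y',\mathbf y''\rangle=\sum_ty_ty'_ty''_t$. Applying \eqref{eq:digit} to each block gives
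\begin{equation}\label{eq:step}
\bigl\langle P_a^{(j)}(u)\mathbf y,\;Q_b^{(j)}(v)\mathbf y',\;S_{a+b}^{(j)}(uv)\mathbf y''\bigr\rangle=v^{ak^j}\langle\mathbf y,\mathbf y',\mathbf y''\rangle.
\end{equation}
For $b\in\Z$, let $b_0,\dots,b_{\ell-1}$ be the digits in base $k$ of the least nonnegative residue of $b$ modulo $k^\ell$. Let $\mathbf y_0=(1,0,\dots,0)^{\mathsf T}\in K^m$. For integers $a,b$ and a vector $c\in\{0,\dots,2k-1\}^\ell$, put
\[
\mathbf p_a=P^{(\ell-1)}_{a_{\ell-1}}\cdots P^{(0)}_{a_0}\mathbf y_0,\qquad
\mathbf q_b=Q^{(\ell-1)}_{b_{\ell-1}}\cdots Q^{(0)}_{b_0}\mathbf y_0,\qquad
\mathbf s_c=S^{(\ell-1)}_{c_{\ell-1}}\cdots S^{(0)}_{c_0}\mathbf y_0.
\]
These vectors have length $m\lambda^\ell$. If $0\le a<k^\ell$ and $c_j=a_j+b_j$ for all $j$, then $\ell$ applications of \eqref{eq:step} yield
\begin{equation}\label{eq:composed}
\langle\mathbf p_a(u),\mathbf q_b(v),\mathbf s_c(uv)\rangle=v^a.
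\end{equation}

\emph{Step 2: carries.} The integer $a+b$ does not determine the vector $(a_j+b_j)_j$, so we split into cases. Define the \emph{type} of $b$ to be $\tau(b)=(\lfloor2b_j/k\rfloor)_j\in\{0,1\}^\ell$. For types $\tau,\tau'$ and $s\in\Z$, there is exactly one integer vector $c=c(\tau,\tau',s)$ with
\[
0\le c_j-\tfrac k2(\tau_j+\tau'_j)<k\quad(0\le j<\ell),\qquad\sum_jc_jk^j\equiv s\pmod{k^\ell}.
\]
Indeed, each $c_j$ ranges over a complete residue system modulo $k$, so $c_0,c_1,\dots$ are determined in turn. We have $0\le c_j<2k$. If $a$ and $b$ have types $\tau$ and $\tau'$, then $(a_j+b_j)_j$ satisfies both conditions with $s=a+b$. It therefore equals $c(\tau,\tau',a+b)$.

Let $r$ range over the triples $(\tau,\tau',t)$ with $1\le t\le m\lambda^\ell$. Writing $[\,\cdot\,]$ for the indicator of a condition, set
\[
\alpha_{r,a}=[\tau(a)=\tau]\,(\mathbf p_a)_t,\qquad
\beta_{r,b}=[\tau(b)=\tau']\,(\mathbf q_b)_t,\qquad
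\gamma_{r,s}=(\mathbf s_{c(\tau,\tau',s)})_t.
\]
Only the pair $(\tau(a),\tau(b))$ contributes to the left side of \eqref{eq:untwist}, and its contribution is $v^a$ by \eqref{eq:composed}. The length is
\[
R=m(4\lambda)^\ell\le m(kd)^{\omega-2+\eps}=O(d^{\omega-2+\eps}).
\]

\emph{Step 3: complexity.} Since $k$ is fixed, the entries of $P_a,Q_b,S_c$ have boundedly many terms. Hence $P_a^{(j)}(\sigma)$ can be applied to a vector over $L$ with $O(\lambda^j)$ operations. As $\lambda\ge2$, applying the $\ell$ factors of $\mathbf p_a(\sigma)$ in turn costs $O(\lambda^\ell)$. The same holds for $\mathbf q_b(\sigma)$. For the third map, and for each of the $4^\ell$ pairs of types, apply the transposes of the matrices $S^{(j)}_{c_j}(\sigma)$ in the order $j=\ell-1,\dots,0$ and take the first coordinate. This is valid because Laurent polynomials in $\sigma$ commute. Adding the results, we obtain a total of $O(4^\ell\lambda^\ell)=O(R)$ operations.
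\end{proof}

For automorphisms of finite order it is convenient to have a periodic version.

\begin{corollary}\label{cor:periodic}
For each $n\ge1$ there is a fast family $\alpha_{r,a},\beta_{r,b},\gamma_{r,s}$ of length $O(n^{\omega-2+\eps})$, indexed by $a,b,s\in\Z/n\Z$, for which the left side of \eqref{eq:untwist} equals $v^{\bar a}$. Here $\bar a$ is the representative of $a$ in $\{0,\dots,n-1\}$.
\end{corollary}
\begin{proof}
Split $\{0,\dots,n-1\}$ into two intervals $N_0,N_1$ with at most $\lceil n/2\rceil$ elements each. Every sum $N_e+N_{e'}$ is an interval with at most $n$ elements, so it contains at most one representative of each residue class. Take four copies of an untwisting of order $n$, indexed by $(e,e')\in\{0,1\}^2$. In the copy $(e,e')$, use $[\bar a\in N_e]\,\alpha_{r,\bar a}$ and $[\bar b\in N_{e'}]\,\beta_{r,\bar b}$. For the class $s$, use $\gamma_{r,s'}$ if $s$ has a representative $s'\in N_e+N_{e'}$, and zero otherwise. For given $a$ and $b$ exactly one copy contributes, and in that copy $s'=\bar a+\bar b$.
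\end{proof}

\section{skew polynomial multiplication via ordinary polynomials}
\subsection{the algorithm}
Lemma~\ref{lem:relation} and Theorem~\ref{thm:main} combine into Algorithm~\ref{alg:skew}.

\begin{algorithm}[!ht]
\caption{skew polynomial multiplication via ordinary polynomials}
\label{alg:skew}
\begin{algorithmic}[1]
\Require $f,g\in L[x;\sigma]$ supported in $I\subseteq\{0,\dots,d-1\}$ and $J$.
\Ensure the product $fg$.
\State take the untwisting of order $d$ from Theorem~\ref{thm:main}, and let $R$ be its length.
\State\label{step:in} compute $F_r$ and $G_r$ for $r=1,\dots,R$ by \eqref{eq:FG}.
\State\label{step:mul} compute the ordinary products $F_rG_r$ by Lemma~\ref{lem:ordinary}.
\State\label{step:out} compute $c_s$ for $s\in I+J$ by \eqref{eq:recover}, and return $\sum_sc_sx^s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:skew}
Algorithm~\ref{alg:skew} computes $fg$ with $\Ot(Td^{\omega-2+\eps})$ $L$-operations, where $T=|I+J|$. If $\sigma^n=1$, then $\Ot(T\min(d,n)^{\omega-2+\eps})$ $L$-operations suffice.
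\end{theorem}
\begin{proof}
Correctness is Lemma~\ref{lem:relation}. Since the untwisting is fast and $|I|,|J|\le T$, Steps~\ref{step:in} and~\ref{step:out} cost $O(RT)$. Step~\ref{step:mul} costs $\Ot(RT)$. If $\sigma^n=1$ and $d>n$, use the family of Corollary~\ref{cor:periodic} instead. The proof of Lemma~\ref{lem:relation} still applies, because $\sigma^{\bar a}=\sigma^a$.
\end{proof}

\begin{corollary}\label{cor:CL}
Suppose that $\dim_KL=n$ and $\sigma^n=1$.
\begin{enumerate}[(i)]
\item Assume that, in the chosen basis of $L$, multiplication and each power of $\sigma$ cost $\Ot(n)$ operations in $K$. Then two skew polynomials of degree less than $d$ can be multiplied with $\Ot(dn\min(d,n)^{\omega-2+\eps})$ operations in $K$. For sparse factors of any degree, $\Ot(Tn^{\omega-1+\eps})$ operations suffice.
\item If $K$ is infinite and $L/K$ is any cyclic field extension, then the multiplication of skew polynomials of degree less than $d$ has rank $O(dn\min(d,n)^{\omega-2+\eps})$ over $K$.
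\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:skew}, with $T<2d$ in the dense case. For (ii), all operations of the algorithm are $K$-linear except for $RT$ multiplications in $L$. Each of these has rank at most $2n-1$, by evaluation and interpolation in a power basis.
\end{proof}

The standing assumption in \cite{CL17} is that multiplication and $\sigma$ itself have quasi-linear cost. In (i) we require this of every power of $\sigma$. The requirement is met whenever multiplication is quasi-linear in a normal basis, and in particular by the cyclotomic fields of Section~\ref{sec:matrix}.

\subsection{optimality}
As in \cite{CY24}, lower bounds come from the split algebra.

\begin{proposition}\label{prop:lower}
Every untwisting of order $d$ has length at least $d^{\omega-2}/2$. Every straight-line program that multiplies skew polynomials of degree less than $d$ for all $(L,\sigma)$ uses at least $d^{\omega-1}/2$ $L$-operations.
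\end{proposition}
\begin{proof}
We may extend scalars and assume that $K$ is algebraically closed. Let $L=K^d$ and let $\sigma$ be the cyclic shift. Then $L[x;\sigma]/(x^d-1)\cong K^{d\times d}$. The product of two polynomials of degree less than $d$ in $L[z]$ has rank at most $d(2d-1)$ over $K$. An untwisting of length $R$ therefore gives $d^\omega\le Rd(2d-1)$ by Lemma~\ref{lem:relation}.

Similarly, a program with $N$ $L$-operations multiplies $d\times d$ matrices with at most $dN$ nonscalar multiplications. The rank of a bilinear map is at most twice this number \cite[Chapter~14]{BCS97}, so $d^\omega\le2dN$.
\end{proof}

\section{supports with small doubling}\label{sec:doubling}
When the supports have additive structure, the degree in Theorem~\ref{thm:skew} can be replaced by $T$. We work in the Laurent ring $L[x^{\pm1};\sigma]$ and write $|E\bmod N|$ for the number of residue classes modulo $N$ that meet $E$.

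\subsection{a batch of products}
The following variant of Lemma~\ref{lem:digit} passes to exponents divisible by $N$.

\begin{lemma}\label{lem:batch}
Let $E\subseteq\Z$ be finite with $0\in E=-E$. Suppose that $|E\bmod N|\ge k\ge 2$ and that $q\in K^\times$ has order at least $N$. Put $M=|3E\bmod N|$, let $\rho$ be the rank of $2M\times2M$ matrix multiplication, and let $\mathcal B\subseteq[0,k/2)$ be progression-free. Then $|\mathcal B|$ products of pairs supported in $E$ can be computed by $\rho$ products of pairs supported in $6E\cap N\Z$ and $O(M^5|16E|)$ further $L$-operations.
\end{lemma}
\begin{proof}
Denote the given pairs by $(f^{(i)},g^{(i)})$, $i\in\mathcal B$, and write $\bar a$ for the residue of $a$ in $\{0,\dots,N-1\}$. Choose a set $X\subseteq E$ of $k$ elements with distinct residues, and let
\[
Y=\{\bar\xi+\bar a:\xi\in X,\ a\in E\}\subseteq\{0,\dots,2N-2\}.
\]
For each $y\in Y$ choose $\tilde y\in2E$ with $\tilde y\equiv y\pmod N$. Let $Z\subseteq3E$ contain one element from each class that meets $3E$. All three sets have at most $2M$ elements. Define an $X\times Y$ matrix $U$ and a $Y\times Z$ matrix $V$ by
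\[
U_{\xi,y}=\sum_{i\in\mathcal B}\ \sum_{\substack{a\in E\\\bar\xi+\bar a=y}}q^{i(\bar\xi-\bar a)}\,x^\xi f^{(i)}_ax^{a-\tilde y},\qquad
V_{y,z}=\sum_{j\in\mathcal B}\ \sum_{\substack{b\in E\\y+b\equiv z\ (\mathrm{mod}\ N)}}q^{jy}\,x^{\tilde y}g^{(j)}_bx^{b-z}.
\]
Their entries are supported in $6E\cap N\Z$. By \eqref{eq:bilinear}, we can compute $UV$ with $\rho$ products of pairs supported in this set.

Each pair $(y,b)$ occurs for exactly one $z\in Z$, so $\sum_zV_{y,z}x^z=\sum_jq^{jy}x^{\tilde y}g^{(j)}$. It follows that
\[
x^{-\xi}\sum_{z\in Z}(UV)_{\xi,z}\,x^z=\sum_{e=0}^{k-1}q^{e\bar\xi}\,C_e,\qquad
C_e=\sum_{\substack{i,j\in\mathcal B\\i+j=e}}\ \sum_{a\in E}q^{(j-i)\bar a}\,f^{(i)}_ax^ag^{(j)}.
\]
The $k$ elements $q^{\bar\xi}$ are distinct, so we recover all the $C_e$ by solving a Vandermonde system. Since $\mathcal B$ is progression-free, $C_{2h}=f^{(h)}g^{(h)}$ for every $h\in\mathcal B$.

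Every polynomial that occurs is supported in $16E$. Apart from the $\rho\le8M^3$ products, we perform $O(M^5)$ additions, scalings and multiplications by powers of $x$ on such polynomials.
\end{proof}

\subsection{the recursion}
\begin{theorem}\label{thm:doubling}
There is a constant $C=C(K,\eps)$ with the following property. If $\kappa\ge2$ and $T=|I+J|\le\kappa\min(|I|,|J|)$, then skew polynomials supported in $I$ and $J$ can be multiplied with $\Ot(\kappa^CT^{\omega-1+\eps})$ $L$-operations.
\end{theorem}
\begin{proof}
Fix $\eta>0$ and an integer $\ell$ with $2\eta+6/\ell\le\eps$. We write $\Phi\lesssim\Psi$ if $\Phi\le\kappa^{O(1)}\Psi$. Since $\kappa\ge2$, this notation absorbs constant factors.

\emph{Step 1: growth of sumsets.} After multiplying the first factor on the left and the second on the right by powers of $x$, we may assume that $0\in I\cap J$. Put $W=I\cup J\cup(-I)\cup(-J)$, so that $|W|\le4T$. Lemma~\ref{lem:PR} gives $|I+I|\le\kappa^2|J|\le\kappa^3|I|$, and hence $|I+(I\cup J)|\le\kappa^4|I|$. A second application gives $|hW|\le\kappa^{8h}|W|$.

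We use two standard counting arguments. For finite sets $E,F$ and any $N\ge1$, adding one representative of each class of $E$ to a single class of $F$ shows that
\begin{equation}\label{eq:fibre}
|E\bmod N|\cdot\max_t|F\cap(t+N\Z)|\le|E+F|.
\end{equation}
Also, each nonempty set $W\cap(t+N\Z)$ has a translate inside $2W\cap N\Z$. For bounded $h$ we therefore have
\[
|W\bmod N|\,|hW\cap N\Z|\le|(h+1)W|\lesssim|W|\le|W\bmod N|\,|2W\cap N\Z|,
\]
and so
\begin{equation}\label{eq:slice}
|hW\cap N\Z|\lesssim|2W\cap N\Z|.
\end{equation}

\emph{Step 2: a chain of supports.} Let $k=\max(2,\lceil T^{1/\ell}\rceil)$ and $N_0=1$. Given $N_j$, put
\[
E_j=(2\cdot6^j)W\cap N_j\Z.
\]
Stop if $j=\ell$ or $|E_j|<k$. Otherwise let $N_{j+1}$ be the least power of $2$ with $|E_j\bmod N_{j+1}|\ge k$. Then $N_j$ divides $N_{j+1}$, and by minimality $|E_j\bmod N_{j+1}|<2k$. Also $N_{j+1}=O(D)$, where $D$ bounds the input degrees, so an element $q$ of order at least $N_{j+1}$ is available by Subsection~\ref{subsec:ordinary}.

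By \eqref{eq:slice}, both $|16E_j|$ and $|E_j+E_{j+1}|$ are $\lesssim|E_j|$. Applying \eqref{eq:fibre} modulo $N_{j+1}$ to the pairs $(3E_j,E_j)$ and $(E_j,E_{j+1})$ gives
\[
|3E_j\bmod N_{j+1}|\cdot\frac{|E_j|}{2k}\le|4E_j|\lesssim|E_j|,\qquad k|E_{j+1}|\lesssim|E_j|.
\]
Thus $|3E_j\bmod N_{j+1}|\lesssim k$ and $|E_j|\lesssim T/k^j$. In particular, $|E_j|\lesssim k$ at the last level.

\emph{Step 3: complexity.} Choose a progression-free set $\mathcal B\subseteq[0,k/2)$ of size $m\gtrsim k^{1-\eta}$. At level $j$ we have $n_j$ products of pairs supported in $E_j$, starting with $n_0=1$. Group them into batches of size $m$, padding with zeros, and apply Lemma~\ref{lem:batch} with $N=N_{j+1}$. The new pairs are supported in $6E_j\cap N_{j+1}\Z\subseteq E_{j+1}$, and their number satisfies
\[
n_{j+1}\lesssim\lceil n_j/m\rceil\,k^{\omega+\eta}.
\]
Since $m\le k$, induction gives $n_j\lesssim k^{1+(\omega-1+2\eta)j}$. The additional operations at level $j$ number
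\[
\lesssim n_jk^5|E_j|\lesssim T\,k^{6+(\omega-2+2\eta)j}.
\]
At the last level we multiply by \eqref{eq:product}. This costs $O(n_j|E_j|^2)$, which obeys the same bound. As $j\le\ell$ and $k\le2T^{1/\ell}$, the total is $\lesssim T^{\omega-1+2\eta+6/\ell}$.
\end{proof}

Taking $I=J=\{0,\dots,d-1\}$ in Proposition~\ref{prop:lower} shows that the exponent $\omega-1$ is optimal already for $\kappa=2$.

\section{skew-sparse matrix multiplication}\label{sec:matrix}
\subsection{rational matrices}
We recall the setting of \cite{HYG}. Let $p$ be a prime, $n=p-1$, and $L=\Q(\zeta)$ for a primitive $p$-th root of unity $\zeta$. Let $\sigma$ generate the Galois group. The elements $v_i=\sigma^i(\zeta)$, $i\in\Z/n\Z$, form a normal basis. In this basis the powers of $\sigma$ are permutations, and a multiplication costs $\Ot(p)$ operations in $\Q$ \cite{CK91}.

For $f=\sum_{a=0}^{n-1}f_ax^a$, define $\varphi(f)\in\Q^{n\times n}$ by
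\begin{equation}\label{eq:phi}
\sum_j\varphi(f)_{ij}\,v_j=\sum_af_a\,v_{i+a}.
\end{equation}
This is a linear bijection from $L[x;\sigma]/(x^n-1)$ onto $\Q^{n\times n}$. Since the rows of $\varphi(f)$ describe the images of the basis vectors under $f(\sigma)$, we have $\varphi(f)\varphi(g)=\varphi(gf)$. The \emph{skew support} of a matrix $A$ is the support of $\varphi^{-1}(A)$, regarded as a subset of $\Z/n\Z$.

\begin{lemma}[\cite{HYG}]\label{lem:convert}
Both $\varphi$ and $\varphi^{-1}$ can be evaluated with $\Ot(p^2)$ operations in $\Q$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:phi} is a cyclic correlation of length $n$ over $L$. Every primitive $p$-th root of unity has trace $-1$, so $\sum_iv_{i+a}(v_{i+b}^{-1}-1)=p\,\delta_{ab}$. The inverse map is thus also a cyclic correlation. Each costs $\Ot(n)$ operations in $L$ \cite{CK91}.
\end{proof}

\begin{theorem}\label{thm:matrix}
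Let $A,B\in\Q^{(p-1)\times(p-1)}$ be nonzero matrices with skew supports $I,J$, and let $T$ be the size of $I+J$ in $\Z/(p-1)\Z$. A deterministic algorithm computes $AB$ with
\[
O(p^{2+\eps}+Tp^{\omega-1+\eps})
\]
arithmetic operations. If $T\le\kappa\min(|I|,|J|)$ with $\kappa\ge2$, then $\Ot(p^2+\kappa^{C}pT^{\omega-1+\eps})$ operations suffice, where $C$ depends only on $\eps$.
\end{theorem}
\begin{proof}
Compute $f=\varphi^{-1}(A)$ and $g=\varphi^{-1}(B)$ by Lemma~\ref{lem:convert}, and read off their supports. As subsets of $\{0,\dots,n-1\}$, these have an integer sumset of size at most $2T$. Compute $gf$ by Theorem~\ref{thm:skew} with $d=n$, or by Theorem~\ref{thm:doubling} with $2\kappa$ in place of $\kappa$. Reduce modulo $x^n-1$ and apply $\varphi$. Each $L$-operation costs $\Ot(p)$ operations in $\Q$, which gives the two bounds after adjusting $\eps$ and $C$.

The programs can be generated within the same bounds. We take $q=\theta=2$ and compute powers by repeated squaring. The data of Lemma~\ref{lem:digit} are fixed once $\eps$ is fixed. All sumsets lie in intervals of length $O(p)$ and are obtained by multiplying indicator polynomials. In Theorem~\ref{thm:doubling} we use tensor powers of one fixed bilinear algorithm, together with Behrend's explicit sets.
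\end{proof}

For $T\ge p^{3-\omega}$, the first bound improves on that of \cite{HYG} by the factor $(p/T)^{3-\omega}$, up to $p^\eps$. Rectangular matrix multiplication cannot bring their algorithm down to this bound. Its evaluation step multiplies a $T\times n$ matrix by an $n\times n$ matrix. Such a product has rank at least $(Tn^2)^{\omega/3}$, which exceeds $Tn^{\omega-1}$ by the factor $(n/T)^{1-\omega/3}$.

\subsection{other bases of the matrix algebra}
Since $L$ is arbitrary in Theorem~\ref{thm:skew}, the same result applies to other notions of sparsity. The \emph{$a$-th cyclic diagonal} of an $n\times n$ matrix $A$ is the vector $(A_{i,i+a})_{i\in\Z/n\Z}$.

\begin{corollary}
Over any field, two $n\times n$ matrices supported on given sets $I,J\subseteq\Z/n\Z$ of cyclic diagonals can be multiplied by a straight-line program with $O(|I+J|\,n^{\omega-1+\eps})$ arithmetic operations.
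\end{corollary}
\begin{proof}
Take $L=K^n$ with $\sigma(y)_i=y_{i+1}$, and let $f_a$ and $g_b$ be the cyclic diagonals of the two matrices. Formula \eqref{eq:product}, with exponents taken modulo $n$, is the matrix product. Each $L$-operation costs at most $n$ operations in $K$, so Theorem~\ref{thm:skew} gives the bound.
\end{proof}

Finally, suppose that $K$ contains a primitive $n$-th root of unity $\zeta$. Let $Z$ and $X$ be the clock and shift matrices, with $XZ=\zeta ZX$. Every $n\times n$ matrix has a unique expansion $A=\sum_{i,a}\widehat A(i,a)Z^iX^a$.

\begin{corollary}\label{cor:conv}
There are $R=O(n^{\omega-2+\eps})$ triples of functions $w_r,w'_r,w''_r\colon(\Z/n\Z)^2\to K$ such that, for all $A,B\in K^{n\times n}$,
\[
\widehat{AB}=\sum_{r=1}^Rw''_r\cdot\bigl((w_r\cdot\widehat A)*(w'_r\cdot\widehat B)\bigr).
\]
Here $\cdot$ is the pointwise product and $*$ is the convolution on $(\Z/n\Z)^2$. Every such formula has $R\ge n^{\omega-2}$.
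\end{corollary}
\begin{proof}
We have $Z^iX^a\cdot Z^jX^b=\zeta^{aj}Z^{i+j}X^{a+b}$. Substituting $u=\zeta^i$ and $v=\zeta^j$ in Corollary~\ref{cor:periodic} gives
\[
\zeta^{aj}=\sum_r\alpha_{r,a}(\zeta^i)\,\beta_{r,b}(\zeta^j)\,\gamma_{r,a+b}(\zeta^{i+j}).
\]
The three factors define $w_r(i,a)$, $w'_r(j,b)$ and $w''_r(i+j,a+b)$. Conversely, a convolution on $(\Z/n\Z)^2$ has rank $n^2$ over $K$, so $n^\omega\le Rn^2$.
\end{proof}

Sums of abelian convolutions were used for matrix multiplication in \cite{UW25}, with exponent $2.89$ and without recursion. Corollary~\ref{cor:conv} shows that weighted convolutions attain the exponent $\omega$. Our weights come from a fast bilinear algorithm, so the corollary gives no new bound on $\omega$.

\section{Conclusion}
We have shown that the twist in a skew polynomial product can be removed at the price of $d^{\omega-2+o(1)}$ ordinary products on the same supports, and that this price is optimal. For skew-sparse matrices, the cost beyond the change of representation becomes linear in the size of the sumset. Two questions remain open here. If $\omega>2$, we do not know whether the bound $\Ot(p^2+pT^{\omega-1+\eps})$ holds without the doubling hypothesis. Also, our bounds are in terms of the sumset, and they do not benefit from cancellations in the product as the randomized algorithm of \cite{HYG} does.

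\end{document}
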